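# Genuine and spurious Pareto points in multiobjective optimization with inexact gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the objectives of a multiobjective optimization problem are replaced by a surrogate with bounded gradient errors, the Pareto critical set can be enclosed in a tight superset. Every point of this superset *may* be Pareto critical. In this article, we ask which parts of it *must* contain a solution. For two objectives, one of which is the exact parameter cost $\frac12\|u\|^2$, we characterize by a finite certificate the regions that robustly contain a locally Pareto optimal point. In every fixed dimension, they can be recognized up to a given tolerance in polynomial time. With three objectives, the same question is NP-hard for two variables. For Pareto critical points it is NP-hard for two variables and undecidable for five, even if the error bounds only matter up to an arbitrary constant factor. Finally, we show that every downward closed family of patterns of spurious components occurs for an elliptic PDE with a single reduced basis model.

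## 1 Introduction

In a *multiobjective optimization problem* (MOP), several conflicting criteria are minimized at once, and the solution is the set of all optimal compromises. Continuation methods approximate the larger *Pareto critical set*, on which the first-order optimality conditions hold [11]. When each evaluation requires the solution of a partial differential equation (PDE), the objective $J$ is often replaced by a reduced model $J^r$ with known bounds on the gradient errors. Peitz and Dellnitz [15] derived a superset of the true Pareto critical set from such bounds. Banholzer, Gebken, Dellnitz, Peitz and Volkwein [3] found the smallest possible superset $P_2^r$ and computed it by continuation. They also observed that its connected components can reflect those of the true set. Without the full model, however, one does not know whether a given component contains a true solution at all.

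Similar questions have been studied for errors in the supremum norm. Robust zeros of continuous maps are described by well groups [6] and by an extension problem due to Franek and Krčál [7]. For piecewise linear systems of $n$ equations in $n$ unknowns, with $n$ fixed, their existence is decidable in polynomial time. The undecidability result of [7] requires more unknowns than equations. If the *values* of a function are uncertain, critical points on surfaces can be removed optimally and efficiently [4], whereas the corresponding simplification problem in $\mathbb R^3$ is NP-hard [2]. For terrains with uncertain heights, minimizing the number of minima is easy and minimizing the number of extrema is NP-hard [10]. In all these models, the errors in disjoint regions are independent. This fails for a bounded error that is itself a gradient, and to our knowledge this case has not been treated, even for one objective.

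In this article we give a complete certificate and a polynomial-time algorithm for locally Pareto optimal points of regularized bi-objective problems (Section 2). We then prove the hardness and undecidability results (Section 3). Finally, we show that the coupling between components is arbitrary, already for advection-diffusion-reaction problems of the type considered in [3] (Section 4).

## 2 Verifying Pareto optimal points with inexact objective gradients

In this section we first make the question precise. Afterwards, we answer it for locally Pareto optimal points of problems with one inexact objective and the parameter cost.

### 2.1 Multiobjective optimization with inexact gradients

Let $U,U'\subset\mathbb R^n$ be compact boxes with $U\subset\operatorname{int}U'$, let $J^r\in C^2(U',\mathbb R^k)$, and let $\|\cdot\|$ be the Euclidean norm. A point is *locally Pareto optimal* for $J$ if no point of some neighborhood is at least as good in all objectives and better in one. A point $u$ is *Pareto critical* if $DJ(u)^\top\alpha=0$ for some $\alpha$ in the standard simplex $\Delta_k$. In the interior of $U$, the first property implies the second.

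**Definition 2.1.** Let $\epsilon\in[0,\infty)^k$.

(a) A map $J\in C^1(U,\mathbb R^k)$ is *$\epsilon$-admissible* if $\|\nabla J_i-\nabla J_i^r\|\le\epsilon_i$ on $U$ for all $i$.

(b) A set $K\subseteq U$ is *spurious* for $\epsilon$ if some $\epsilon$-admissible $J$ has no Pareto critical point in $K$. Otherwise it is *genuine*.

By [3, Lemmas 2.6 and 2.8], the union of the Pareto critical sets of all admissible maps is
$$P_2^r(\epsilon)=\Big\{u\in U:\ \min_{\alpha\in\Delta_k}\big(\|DJ^r(u)^\top\alpha\|^2-(\alpha^\top\epsilon)^2\big)\le0\Big\}.$$

### 2.2 A complete certificate

For the rest of Section 2 we assume
$$k=2,\qquad J^r=\big(f,\tfrac12\|u\|^2\big),\qquad \epsilon=(\epsilon_1,0),\qquad 0\notin U'.\tag{1}$$
We fix an open set $O\subseteq U$. A *cell* is a pair $(z,V)$ with $V$ open, $z\in V$ and $\overline V\subset O$. Its *rim* is
$$E(z,V):=\{y\in\partial V:\|y\|\le\|z\|\}.$$
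The rim is compact, and it is nonempty because the segment from $z$ to $0$ leaves $V$.

**Definition 2.2.** A *trap* in $O$ consists of cells $(z_j,V_j)$ and numbers $c_j$, $j=1,\dots,m$, with $m\ge1$, such that the function $g_c(y):=\max_l\,(c_l-\epsilon_1\|y-z_l\|)$ satisfies
$$f(y)+g_c(y)>f(z_j)+c_j\qquad\text{for all } j \text{ and all } y\in E(z_j,V_j).\tag{2}$$

For $m=1$, this says that $f$ grows from $z_1$ to the rim by more than the error can compensate. For $m>1$, an error that removes the optimum from one cell forces an optimum in another.

**Theorem 2.3.** *Assume (1). The following are equivalent:*

*(a) There is a trap in $O$.*

*(b) There are $\epsilon_1'>\epsilon_1$ and a compact set $K\subset O$ such that every $(\epsilon_1',0)$-admissible $J$ has a locally Pareto optimal point in $K$.*

The proof uses three lemmas. We say that a continuous function $\phi$ *leaks* if $\min_{E(z,V)}\phi\le\phi(z)$ for every cell $(z,V)$.

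**Lemma 2.4.** *If $\phi$ is continuous and $\phi>\phi(z)$ on $E(z,V)$, then $(\phi,\frac12\|u\|^2)$ has a locally Pareto optimal point in $V$.*

*Proof.* Among the minimizers of $\phi$ on $\overline V\cap\{\|u\|\le\|z\|\}$, take one of smallest norm. It does not lie on the rim, so it lies in $V$, and no point of $V$ dominates it. ∎

The next lemma is a theorem of the alternative, of the kind known from tropical convexity and mean payoff games [1]. The vanishing discount argument is standard in that theory.

**Lemma 2.5.** *If there is no trap in $O$, then $f+g$ leaks for some $\epsilon_1$-Lipschitz function $g$ on $U'$.*

*Proof.* Modulo constants, the $\epsilon_1$-Lipschitz functions form a compact set, and each cell imposes a closed condition on $g$. It therefore suffices to treat finitely many cells $(z_j,V_j)$, $j=1,\dots,m$. The map
$$A(c)_j:=\min_{E(z_j,V_j)}(f+g_c)-f(z_j)$$
is nonexpansive on $\mathbb R^m$ in the maximum norm. Hence, for $\lambda\in(0,1)$, there is $c^\lambda$ with $c^\lambda=A(\lambda c^\lambda)$. Put $b^\lambda=\lambda c^\lambda$ and $v^\lambda=(1-\lambda)c^\lambda$. Then
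$$A(b^\lambda)=b^\lambda+v^\lambda,\qquad\|v^\lambda\|_\infty\le\|A(0)\|_\infty .$$
Let $v^\lambda\to v$ along a sequence $\lambda\to1$.

Suppose that $\max_jv_j>0$, and let $I$ be the set of maximizing indices. For $j\in I$ and $l\notin I$ we have $b_j^\lambda-b_l^\lambda\to\infty$. So eventually only indices in $I$ contribute to $g_{b^\lambda}$, and $A(b^\lambda)_j>b^\lambda_j$ for $j\in I$. These indices form a trap, a contradiction.

Thus $v\le0$. Since $g_{b^\lambda}(z_j)\ge b_j^\lambda$, we obtain
$$\min_{E(z_j,V_j)}(f+g_{b^\lambda})\le(f+g_{b^\lambda})(z_j)+o(1).$$
A limit point of the functions $g_{b^\lambda}$ modulo constants satisfies all $m$ conditions. ∎

A leaking function may be nonsmooth and may have plateaus of locally optimal points. The main analytic step is to remove these while controlling the gradient.

An *exit path* is a piecewise $C^1$ path $\gamma$ in $U'$ that ends outside $O$. The *rise* of a path is $\int(\frac{d}{dt}\|\gamma(t)\|)_+\,dt$. We say that $\phi$ *drains up to $D$* if from every $x\in O$ there is an exit path of rise at most $D$ on which $\phi\le\phi(x)+D$. Let $N\ge1$ be a common bound for $\epsilon_1$, $\|\nabla f\|$ and $\|\nabla^2f\|$ on $U'$, and put
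$$O_\eta:=\{x\in O:\operatorname{dist}(x,\partial O)\ge\eta\}.$$

**Lemma 2.6.** *There is $c_0>0$, depending only on $U$ and $U'$, such that the following holds for $\phi=f+g$ whenever $g$ is $\epsilon_1$-Lipschitz on $U'$.*

*(a) If $\phi$ leaks, then it drains up to every $D>0$.*

*(b) If $\eta\in(0,1]$ and $\phi$ drains up to $c_0\eta^4N^{-5}$, then some smooth $(\epsilon_1+\eta,0)$-admissible $J$ has no locally Pareto optimal point in $O_\eta$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.3.* Assume (a). By compactness, (2) remains true when $\epsilon_1$ is replaced by a slightly larger $\epsilon_1'$, which we now use in $g_c$. Let $J$ be $(\epsilon_1',0)$-admissible and put $g=J_1-f$. Choose $j$ minimizing $g(z_j)-c_j$, and call the minimum $a$. Since $g$ is $\epsilon_1'$-Lipschitz, $g\ge g_c+a$. By (2), on $E(z_j,V_j)$ we have
$$J_1>f(z_j)+c_j+a=J_1(z_j).$$
Lemma 2.4 gives (b) with $K=\bigcup_j\overline{V_j}$.

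If (a) fails, then Lemmas 2.5 and 2.6 apply for every $\eta\in(0,1]$. Every compact $K\subset O$ lies in $O_\eta$ for small $\eta$, so (b) fails. ∎

### 2.3 A flooding algorithm

We now fix $n$ and rational boxes $U,U'$. The input consists of a polynomial $f$, numbers $\epsilon_1$, $\eta\in(0,1]$ and $N$ as above, and a finite union of boxes with interior $O$, such as part of a covering of $P_2^r$. Here and below, all input data are rational, and polynomials are given by their full coefficient lists.

Let $d$ be a sufficiently small constant multiple of $\eta^4N^{-6}$, and put
$$Z:=U'\cap\tfrac d{2n}\mathbb Z^n,\qquad \ell(x):=\lfloor\|x\|/d\rfloor .$$
A *chain* is a sequence in $Z$ with steps of length at most $3d$ along which $\ell$ does not increase. It ends at its first point within distance $2d$ of the complement of $O$. Let $\hat f$ be $f$ rounded down to $d\mathbb Z$, and let $\hat e(z,w)$ be $\epsilon_1\|z-w\|$ rounded up to $d\mathbb Z$. For $c:Z\to d\mathbb Z$ define
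$$T(c)_z:=\max\Big\{\max_{w\in Z}\big(c_w-\hat e(z,w)\big),\ \min_{\text{chains from }z}\ \max_{w\in\text{chain}}\big(\hat f(w)+c_w\big)-\hat f(z)-7Nd\Big\}.$$
Chains exist from every $z$, since one can move towards the origin. The first term restores the Lipschitz bound, and the second fills the wells of $\hat f+c$.

**Algorithm 1** (Flooding with inexact gradients)

1. Set $c=0$.
2. If $\max c>\epsilon_1\operatorname{diam}U'$, return *verified*.
3. If $T(c)=c$, return *removable*. Otherwise replace $c$ by $T(c)$ and go to step 2.

**Theorem 2.7.** *Assume (1). Algorithm 1 stops in time polynomial in the input length, $N$ and $1/\eta$.*

*(a) If it returns "verified", then every $(\epsilon_1,0)$-admissible $J$ has a locally Pareto optimal point in $O$.*

*(b) If it returns "removable", then some smooth $(\epsilon_1+\eta,0)$-admissible $J$ has no such point in $O_\eta$.*

*Proof.* The map $T$ is monotone and satisfies $T(c)\ge c$. It is evaluated by a bottleneck path computation on $O(d^{-n})$ nodes. Every update raises some entry by at least $d$. This gives the running time.

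For $x$ near $U$, let $\pi(x)$ be its radial projection to the sphere of radius $(\ell(x)+\frac12)d$. Let $[x]\in Z$ be within $d/4$ of $\pi(x)$. Then $\ell([x])=\ell(x)$ and $\|[x]-x\|<d$.

(a) Suppose that an admissible $J$ has no locally Pareto optimal point in $O$. Extend $g=J_1-f$ to an $\epsilon_1$-Lipschitz function on $U'$, normalized by $\min g=0$. By Lemmas 2.4 and 2.6(a), $\phi=f+g$ drains up to $d$.

Take a corresponding path from $z\in Z\cap O$, stopped when it first leaves $O$. Project each of its points radially to the smallest norm attained so far. This moves it by at most $d$. Sample the result at steps of length at most $d$, and apply $[\cdot]$ to all samples except $z$. After truncation we obtain a chain within distance $2d$ of the original path. On this chain, $\phi\le\phi(z)+5Nd$.

Let $\hat g$ be $g$ rounded down to $d\mathbb Z$. The last estimate and the inequality $\hat g(w)-\hat g(z)\le\hat e(z,w)$ show that $T(\hat g)=\hat g$. By monotonicity, all iterates stay below $\hat g\le\epsilon_1\operatorname{diam}U'$. So "verified" is not returned.

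(b) Let $T(c)=c$, and put $g(x)=\max_w(c_w-\epsilon_1\|x-w\|)$ and $\phi=f+g$. Then $c\le g\le c+d$ on $Z$. For $x\in O$ there is thus a chain $z_0=[x],z_1,\dots,z_m$ on which $\phi\le\phi(z_0)+9Nd$.

Join $x$ to $\pi(z_0)$ by a segment. Join each $\pi(z_j)$ to $\pi(z_{j+1})$ by moving radially inwards and then along a sphere. Finally join $\pi(z_m)$ to a nearest point outside $O$. This exit path has rise at most $4d$ and stays within a constant multiple of $d$ from the chain. Hence $\phi$ drains up to a constant multiple of $Nd$, and Lemma 2.6(b) applies. ∎

## 3 The complexity of verifying Pareto critical points

In this section we show that the situation changes for Pareto critical points, and also for three objectives. Fix $n$, $k$ and an integer $R\ge1$. An instance consists of a box $U$, a polynomial map $J^r$, error bounds $\epsilon$ and a semialgebraic set $K\subseteq U$. The task is to distinguish between two cases:

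- **(S)** $K$ is spurious for $\epsilon$.
- **(G)** $K$ is genuine even for $R\epsilon$.

### 3.1 Two variables

**Theorem 3.1.** *For $n=2$ and all $k,R\ge1$, it is NP-hard to distinguish (S) from (G). This holds with $K=U$ and $\epsilon=(\epsilon_1,0,\dots,0)$, and with $\operatorname{diam}U$, $\epsilon_1$ and $\|J^r\|_{C^2(U)}$ polynomially bounded. For $k\ge3$ it remains true if (G) is strengthened to: every $R\epsilon$-admissible $J$ has a locally Pareto optimal point in $\operatorname{int}U$.*

We reduce from 3-colorability of planar graphs, which is NP-complete [8]. As in Minty's theorem [13], a coloring will be encoded by a potential whose differences along edges have absolute value between $1$ and $2$.

A planar graph with $m$ vertices has a *visibility drawing* on an $O(m)\times O(m)$ grid, computable in linear time [18]. In it, the vertices $v$ are disjoint vertical bars with abscissae $x_v$. Each edge is a horizontal segment that joins its two bars and meets no other bar. We lengthen the bars slightly, shift the edges $e$ to distinct heights $t_e$, and rescale. We may then assume that all coordinates are multiples of $100$ in $[100,L-100]$, where $L=O(m^2)$. Let $\Gamma_a$ be the closed $a$-neighborhood of the drawing in the $(x,t)$-plane, in the maximum norm.

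Below, $C$ denotes absolute constants, and $C_1,\dots,C_4$ are sufficiently large absolute integers. All cutoff functions are piecewise polynomial and have $C^2$ norm at most $C$. We set
$$\epsilon_1=C_1L,\qquad M=R\epsilon_1+2,\qquad \delta=\frac1{10m},\qquad \omega_0=\frac{\delta}{ML},$$
$$B=2ML+3,\qquad\Lambda=C_2B,\qquad\nu=\frac{C_3\Lambda L}{\omega_0},\qquad\gamma=\frac{\omega_0}{C_4\Lambda L}.$$

**Squeezing.** Choose a cutoff $\omega$ with values in $[\omega_0,1]$ that equals $\omega_0$ on $\Gamma_{10}$ and $1$ outside $\Gamma_{20}$. The variables of the MOP are
$$u_1=x,\qquad u_2=Y(x,t):=\int_0^t\omega(x,s)\,ds,\qquad u\in U:=[0,L]^2 .$$
We use $(x,t)$ as a second coordinate system on $U$. In it, $U$ contains $[0,L]^2$ and is contained in $[0,L]\times[0,2L]$. Moreover,
$$\partial_t=\omega\,\partial_{u_2},\qquad\partial_x=\partial_{u_1}+(\partial_xY)\,\partial_{u_2},\qquad|\partial_xY|\le CL.\tag{3}$$

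**Tracks.** An edge $e=vw$ with $x_v<x_w$ carries six *tracks* $Q_{e,j}$, $j=1,\dots,6$, with enlargements $Q'_{e,j}$:
$$Q_{e,j}=[x_v,x_w]\times\{|t-t_e-j|\le\tfrac18\},\qquad Q'_{e,j}=[x_v-1,x_w+1]\times\{|t-t_e-j|\le\tfrac14\}.$$
We use the following cutoffs:

- $\xi$ equals $1$ on the tracks and is supported in their enlargements.
- $\zeta_{e,j}(t)$ equals $1$ for $|t-t_e-j|\le\frac14$ and is supported in $|t-t_e-j|<\frac12$.
- $\sigma_e(x)$ and $\sigma_e^*(x)$ are monotone steps from $0$ to $1$, taken on $[x_v+40,x_v+41]$ and $[x_v+60,x_v+61]$, respectively.

Let $(a_j,b_j)$ run through the six pairs
$$(1,-1),\quad(-1,1),\quad(2,B),\quad(B,2),\quad(-2,-B),\quad(-B,-2),$$
and define
$$F:=\Lambda t+\sum_{e,j}\big(a_j\sigma_e(x)+b_j\sigma^*_e(x)\big)\zeta_{e,j}(t)+\frac{3\Lambda}{\nu}\,\xi(x,t)\sin(\nu t).$$
The last term creates narrow valleys and ridges along every track.

**Lemma 3.2.** *Let $g\in C^1(U)$ with $\|\nabla_ug\|\le M$. If $F+g$ has no critical point in $\operatorname{int}U$, then the graph is 3-colorable.*

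*Proof.* By (3), $|\partial_tg|\le\delta/L$ on $\Gamma_{10}$. So $g$ varies by at most $\delta$ on every vertical segment in $\Gamma_{10}$. Fix $e=vw$, put $x_e=x_v+50$, and let
$$d_1=g(x_e,t_e)-g(x_v,t_e),\qquad d_2=g(x_w,t_e)-g(x_e,t_e).$$
On a track we have $\partial_tF=\Lambda(1+3\cos\nu t)$, and $\nu\ge100$. Hence $Q_{e,j}$ contains two horizontal lines with $\partial_t(F+g)<0$ on the lower one and $\partial_t(F+g)>0$ on the upper one.

Suppose that $d_1+a_j<-2\delta$ and $d_2+b_j>2\delta$. Then, at every height of the track, $F+g$ is smaller at $x_e$ than at $x_v$ and $x_w$. Its minimum over the rectangle between the two lines is therefore attained in the interior, a contradiction. The opposite signs are excluded in the same way, using a maximum. So, for each $j$, the numbers $d_1+a_j$ and $d_2+b_j$ are both at least $-2\delta$ or both at most $2\delta$.

The first pair gives $d_2\ge1-2\delta$ or $d_1\le-1+2\delta$. The second gives the same with $d_1$ and $d_2$ exchanged. Thus $d_1,d_2$ have the same sign and absolute values at least $1-2\delta$. Since $|d_i|\le B-3$, the other four pairs give $|d_i|\le2+2\delta$. Let $h_v$ be the value of $g/2$ at a fixed point of the bar $v$. For every edge $vw$ we obtain
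$$1-3\delta\le|h_w-h_v|\le2+3\delta .$$
As $6\delta m<1$, after adding a common constant every $h_v$ has distance greater than $3\delta$ from $\mathbb Z$. Then $|\lfloor h_w\rfloor-\lfloor h_v\rfloor|\in\{1,2\}$ on all edges, so $\lfloor h_v\rfloor\bmod3$ is a proper coloring. ∎

**Lemma 3.3.** *If the graph is 3-colorable, then there is $g\in C^2(U)$ with $\|\nabla_ug\|\le\epsilon_1-1$ and the following property. At each point of $U$, the function $F+g$ has positive derivative in one of the directions $s\,\partial_x+\gamma\,\partial_t$, $s\in\{-1,0,1\}$.*

*Proof.* Let $c_v\in\{0,1,2\}$ be a proper coloring. Put $g_0=2c_v$ on the $30$-neighborhood of the bar $v$, and
$$g_0=2c_v+(c_w-c_v)(\sigma_e+\sigma^*_e)$$
on that of the edge $e=vw$. These definitions agree on overlaps. Multiply $g_0$ by a cutoff that equals $1$ on $\Gamma_{20}$ and is supported in $\Gamma_{30}$.

For $d=c_w-c_v\in\{\pm1,\pm2\}$, all six pairs satisfy $(a_j+d)(b_j+d)\ge0$. Choose $s_{e,j}=\pm1$ such that $s_{e,j}(a_j+d)$ and $s_{e,j}(b_j+d)$ are nonnegative, and set
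$$g:=g_0+\frac{\omega_0}L\sum_{e,j}s_{e,j}\,x\,\zeta_{e,j}(t).$$
Since $\partial_tg_0=0$ on $\Gamma_{20}$, we have $|\partial_tg|\le C\omega$ and $|\partial_xg|\le C$. By (3), $\|\nabla_ug\|\le CL\le\epsilon_1-1$.

Outside the enlarged tracks, $\partial_t(F+g)\ge\Lambda-CB>0$, and we take $s=0$. On $Q'_{e,j}$ we have
$$s_{e,j}\,\partial_x(F+g)\ge\frac{\omega_0}L-\frac{C\Lambda}\nu\ge\frac{\omega_0}{2L},\qquad|\partial_t(F+g)|\le C\Lambda,$$
and we take $s=s_{e,j}$. ∎

*Proof of Theorem 3.1.* Regard $F$ and $t$ as functions of $u$. Their $C^2$ norms are polynomial in $m$, and they can be evaluated to any precision in polynomial time. The Bernstein polynomial of degree $D$ of a $C^2$ function on $U$ approximates its gradient up to $CLD^{-1/2}$ times its $C^2$ norm, and it increases this norm by at most a constant factor. Using samples of accuracy $D^{-3}$, we can thus compute in polynomial time polynomials $p,q$ with polynomially bounded $C^2$ norms such that
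$$\|\nabla_u(p-F)\|\le1,\qquad|\partial_x(q-t)|+|\partial_t(q-t)|\le\gamma/3,\qquad\partial_{u_2}q>0 .$$
Let $J^r$ consist of the first $k$ entries of the list
$$p,\quad q+\tfrac\gamma3u_1,\quad q-\tfrac\gamma3u_1,\quad q,\quad q,\ \dots$$

Suppose that the graph is 3-colorable, and replace $p$ by $F+g$ from Lemma 3.3. The resulting map is $\epsilon$-admissible. The directions in that lemma increase the other objectives at rate at least $\gamma/3$. Hence every point has a common ascent direction, and (S) holds.

Suppose that the graph is not 3-colorable, and let $J$ be $R\epsilon$-admissible. By Lemma 3.2, $J_1+\theta q$ has a critical point in $\operatorname{int}U$ for all small $\theta\ge0$. The choice $\theta=0$ gives (G). For $k\ge3$ and $\theta>0$, at such a point we have
$$\nabla J_1+\tfrac\theta2\nabla J_2+\tfrac\theta2\nabla J_3=0,$$
and $\nabla J_2,\nabla J_3$ are linearly independent. So every direction increases one of the three objectives to first order, and the point is locally Pareto optimal. ∎

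### 3.2 Five or more variables

For $n\ge5$ we use two facts about smooth knots $S^{n-2}\hookrightarrow\mathbb R^n\subset S^n$.

- No algorithm decides whether such a knot, given by polynomials with rational coefficients, is trivial (Nabutovsky and Weinberger [14]; see also [9]).
- A knot whose complement in $S^n$ is homotopy equivalent to a circle is trivial (Levine [12] for $n\ge6$, Shaneson [17] for $n=5$).

**Theorem 3.4.** *For all $n\ge5$ and $k,R\ge1$, no algorithm distinguishes (S) from (G). This holds even if $K$ is a single connected component of $P_2^r(R\epsilon)$ lying in $\operatorname{int}U$.*

*Proof.* Let $\Sigma$ be a knot. Choose a meridian $\mu$, that is, a small circle around a point of $\Sigma$ in its normal plane. Choose $\rho>0$ such that the $3\rho$-tubes around $\Sigma$ and $\mu$ are embedded and disjoint. Both choices can be made by quantifier elimination.

Let $\vartheta$ be a $C^2$ spline that is constant on $[0,\rho/2]$, has negative derivative on $(\rho/2,2\rho)$, and equals $(2\rho-s)_+^3$ for $s\ge\rho$. On $S^n$ put
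$$h=\vartheta(\operatorname{dist}(\cdot,\Sigma))-\vartheta(\operatorname{dist}(\cdot,\mu)).$$
Let $W\supset W_0$ be the complements in $S^n$ of the two open $\rho$-tubes and of the two open $2\rho$-tubes, respectively. We apply an inversion centered at a point of $\Sigma$. Then $h$ becomes a semialgebraic $C^2$ function on $\mathbb R^n$, and $W$ lies in the interior of a box $U$. In $W$, the gradient of $h$ vanishes exactly on $W_0$. It is an inward normal on the boundary component $\partial_-W$ around $\mu$, and an outward normal on the component $\partial_+W$ around $\Sigma$.

We search for an integer $\Lambda$ and a polynomial $p$ such that

1. $\|\nabla p-\Lambda\nabla h\|\le\frac12$ on $U$,
2. $\Lambda\|\nabla h\|>R+1$ on $\partial W$,
3. $K:=\{u\in W:\|\nabla p(u)\|\le R\}$ is connected.

These conditions are decidable. The search terminates for the following reason. For large $\Lambda$, the set $\{\Lambda\|\nabla h\|\le R\}\cap W$ is the connected set $W_0$ together with a thin collar, and its boundary is a regular level set. This persists for every $p$ sufficiently close to $\Lambda h$ in $C^2$.

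Put $J^r=(p,\dots,p)$ and $\epsilon=(1,\dots,1)$. Then $P_2^r(R\epsilon)=\{\|\nabla p\|\le R\}$ misses $\partial W$, so $K$ is one of its components.

Suppose that $\Sigma$ is trivial. Then $W_0$ is diffeomorphic to $S^{n-2}\times S^1\times[0,1]$. Let $\psi$ be a smooth extension of the last coordinate, increasing towards $\Sigma$. Near $W_0$ we have $\nabla\psi\ne0$ and $\langle\nabla\psi,\nabla h\rangle\ge0$. On the rest of $W$, $\|\nabla h\|$ is bounded away from zero. So for small $\theta>0$, the function $\Lambda h+\theta\psi$ has no critical point in $W$, and its gradient is within $1$ of $\nabla p$ on $U$. Using it for all objectives gives (S).

Suppose that (G) fails, and let $J$ be an $R\epsilon$-admissible map without Pareto critical points in $K$. Then $J_1$ has no critical point in $W$. Its gradient points strictly inwards on $\partial_-W$ and strictly outwards on $\partial_+W$. The gradient flow of a smooth approximation of $J_1$ therefore identifies $W$ with $\partial_-W\times[0,1]$. Hence $S^n\setminus\Sigma$ deformation retracts onto $\mu$, and $\Sigma$ is trivial.

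Thus (S) holds for trivial knots and (G) for all others. ∎

Both results carry over to the setting of Section 2 at the cost of one variable.

**Corollary 3.5.** *For problems of the form (1), distinguishing (S) from (G) is NP-hard for $n=3$ and undecidable for $n\ge6$.*

*Proof.* Take an instance $(U_0,p,\epsilon_1,K_0)$ with $n-1$ variables $x$, one objective and the factor $2R$. Choose an integer $a\ge1$ with $\|x\|\le a$ on $U_0$. For $u=(x,u_n)$ put
$$U=U_0\times[a,2a],\qquad K=K_0\times[a,2a],\qquad f(u)=p(x)-R\epsilon_1\|u\|^2 .$$
If $G(x)$ is admissible for $p$ and has no critical point in $K_0$, then the gradient of $G(x)-R\epsilon_1\|u\|^2$ is nowhere parallel to $u$ on $K$. So (S) is preserved.

Assume (G) for $p$, and let $J$ be $(R\epsilon_1,0)$-admissible. The sphere $\|u\|=2a$ meets $U$ in a graph over $U_0$ of slope less than $1$. As a function of $x$, the restriction of $J_1$ to this graph is $2R\epsilon_1$-admissible for $p$. Hence $\nabla J_1$ is parallel to $u$ at some point of $K$. Its last entry is negative, so this point is Pareto critical. ∎

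## 4 Spurious components for an elliptic PDE using the RB method

Suppose that the gradient errors were arbitrary continuous vector fields within the given bounds. Then two isolated components that are spurious separately would also be spurious together, by a partition of unity. In this section we show that for gradients the dependence between components is arbitrary. This remains so if the true objective is known to come from a given PDE and the surrogate from the reduced basis (RB) method.

### 4.1 Full models with the same reduced model

Let $\Omega$ be the unit disc, $b(x)=(-x_2,x_1)$, and $u=(\kappa,c)\in U:=[0.5,3]\times[-1,1]$. Let $\mathcal S(u)\in V:=H^1(\Omega)$ be the weak solution of
$$-\kappa\Delta y+c\,b\cdot\nabla y+\tfrac12y=q\ \text{ in }\Omega,\qquad\partial_\nu y=0\ \text{ on }\partial\Omega .$$
The advection term is skew-symmetric, so the problem is uniformly coercive.

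The Neumann eigenfunctions $e_{l,j}$, $l\in\mathbb Z$, $j\in\mathbb N$, satisfy $-\Delta e_{l,j}=\mu_{l,j}e_{l,j}$ and $b\cdot\nabla e_{l,j}=il\,e_{l,j}$. We fix a real $q\in L^2(\Omega)$ whose coefficients $q_{l,j}$ in this basis are all nonzero. For a desired state $y_d\in L^2(\Omega)$ let
$$J(u;y_d)=\big(\tfrac12\|\mathcal S(u)-y_d\|_{L^2}^2,\ \tfrac12\|u\|^2\big).$$
The reduced objective $J^r(\cdot\,;y_d)$ uses the Galerkin solution in a subspace $V^r\subset V$ instead of $\mathcal S(u)$. Its gradients depend on $y_d$ only through the $L^2$ projection of $y_d$ onto $V^r$.

**Lemma 4.1.** *Let $F,g_1,\dots,g_s\in C^2(U)$, where all $g_j$ vanish on a common open disc in $U$. Then there are a space $V^r$ spanned by finitely many snapshots $\mathcal S(u)$ and desired states $y^1,\dots,y^s$ with the same projection onto $V^r$ such that, up to additive constants, $J_1^r(\cdot\,;y^j)$ and $J_1(\cdot\,;y^j)$ are as close in $C^2(U)$ as we wish to $F$ and $F+g_j$, respectively.*

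*Proof.* We first show that the functions $u\mapsto\langle\mathcal S(u),z\rangle_{L^2}$, $z\in L^2(\Omega)$, are dense in $C^2(U)$. Let $\mathcal L$ be a continuous functional annihilating them, extended complex linearly. The coefficients of $\mathcal S(u)$ are $q_{l,j}/(\kappa\mu_{l,j}+ilc+\frac12)$. Hence the function
$$H(\xi,\zeta):=\mathcal L\big((\kappa+i\xi c+\zeta/2)^{-1}\big),$$
which is holomorphic near $0\in\mathbb C^2$, vanishes at $(l/\mu_{l,j},1/\mu_{l,j})$ for each $l$ and all large $j$. It thus vanishes on the infinitely many lines $\xi=l\zeta$, and so it vanishes identically. Its Taylor coefficients show that $\mathcal L$ annihilates $\kappa^{-1}P(c/\kappa,1/\kappa)$ for every polynomial $P$. These functions are dense in $C^2(U)$, so $\mathcal L=0$.

By density, we can choose $y_d$ such that $J_1(\cdot\,;y_d)$ is close to $F$ up to a constant. Take snapshots at a dense sequence of parameters in the given disc. As $\mathcal S$ is analytic, their closed span in $V$ contains all values of $\mathcal S$ and of its derivatives. Céa's lemma, applied to the state equation and to its first two parameter derivatives, shows that the Galerkin solutions converge to $\mathcal S$ in $C^2(U;V)$. Let $V^r$ be spanned by sufficiently many of these snapshots.

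Each $g_j$ vanishes at the snapshot parameters. A dense subspace meets every closed subspace of finite codimension in a dense subset of the latter. So we can approximate $g_j$ by $\langle\mathcal S(\cdot),z_j\rangle_{L^2}$ with $z_j\perp V^r$. Put $y^j=y_d-z_j$. ∎

### 4.2 Every pattern occurs

**Theorem 4.2.** *Let $\mathcal F$ be a nonempty family of subsets of $\{1,\dots,m\}$ that is closed under taking subsets, and let $\epsilon=(1,0)$. There are a snapshot space $V^r$ and desired states $y^\sigma$, $\sigma\in\mathcal F$, all with the same reduced gradients, such that:*

*(a) $P_2^r(\epsilon)$ has exactly $m$ connected components $K_1,\dots,K_m$.*

*(b) For $\sigma\in\mathcal F$, the full objective $J(\cdot\,;y^\sigma)$ is $\epsilon$-admissible, and its Pareto critical set misses $K_i$ if and only if $i\in\sigma$.*

*(c) For $\tau\notin\mathcal F$, every $\epsilon$-admissible $J$ has a locally Pareto optimal point in $\bigcup_{i\in\tau}K_i$.*

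*Proof.* We use polar coordinates $(\rho,\theta)$ in the $u$-plane and write $\partial_T=\rho^{-1}\partial_\theta$. Let $\ell=\frac14$, $\Gamma=\{\rho=1,\ 0\le\theta\le\ell\}$ and $\operatorname{ch}(s)=2\sin(s/2)$. The construction rests on the fact that $\Gamma$ is longer than its chord $\operatorname{ch}(\ell)$.

Divide $[0,\ell]$ into equal intervals $I_\sigma$, $\sigma\in\mathcal F$. Take smooth bumps $\beta_\sigma\ge0$, supported in the interior of $I_\sigma$, with maximum $1$ and a common integral $\iota>0$. Since $\operatorname{ch}(s)/s$ is strictly decreasing, there is $\lambda<1$ with
$$\frac{\operatorname{ch}(\ell)}\ell<\lambda<\frac{\operatorname{ch}(\ell-\iota)}{\ell-\iota}.\tag{4}$$

The function $\lambda\int_0^\theta(1-\beta_\sigma)$ increases by at most $\lambda\min(s,\ell-\iota)$ on a subarc of $\Gamma$ of length $s$. By (4), its Euclidean Lipschitz constant on $\Gamma$ is less than $1$. This remains true after adding $3\delta\theta$ for a small $\delta\in(0,\lambda/8)$ and passing to a thin annular sector around $\Gamma$. We extend the function by $0$ on a small disc around $(2.5,0)$, extend it to the plane with Lipschitz constant less than $1$, and mollify. This gives smooth functions $g_\sigma$ with $\sup\|\nabla g_\sigma\|<1$ that vanish on a common disc and satisfy
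$$2\delta<\partial_Tg_\sigma-\lambda(1-\beta_\sigma)<4\delta\tag{5}$$
on an open neighborhood $\mathcal N\subset U$ of $\Gamma$.

Put $a_i=\lambda(1-\sum_{\sigma\ni i}\beta_\sigma)$ and $\Gamma_i=(1+id)\Gamma$ with a small $d>0$. Choose disjoint, smoothly bounded closed topological discs $D_i\subset\mathcal N$ with $\Gamma_i\subset\operatorname{int}D_i$. Choose a smooth function $w$ on the right half-plane such that

- $w=-a_i$ on $\Gamma_i$ and $-a_i\le w<1$ in $\operatorname{int}D_i$,
- $w>1$ outside the discs and $\nabla w\ne0$ on their boundaries.

Let $F=\rho\int_0^\theta w(\rho,\theta')\,d\theta'-\Lambda\rho$, with $\Lambda$ so large that $\partial_\rho F\le-3$ on $U$. Then $\partial_TF=w$. Apply Lemma 4.1 to $F$ and the $g_\sigma$ with a sufficiently small tolerance $\delta'$.

(a) Since $\partial_\rho J_1^r<-2$ and $\partial_TJ_1^r>-1$, we have $P_2^r(\epsilon)=\{\partial_TJ_1^r\le1\}$. As $1$ is a regular value of $w$, this set has exactly $m$ components $K_i\supset\Gamma_i$, and $K_i$ is close to $D_i$.

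For the remaining parts, note that every admissible $J$ has $\partial_\rho J_1<0$. So its Pareto critical points are the zeros of $\partial_TJ_1$. We claim:

($*$) If $\partial_TJ_1<0$ at a point of $K_i$, then $K_i$ contains a locally Pareto optimal point.

Indeed, follow the circle through that point counterclockwise to a point just outside $K_i$, where $\partial_TJ_1>0$. A minimizer of $J_1$ on this arc is an interior point of the arc, and hence lies in $K_i$. It is locally Pareto optimal because decreasing $\rho$ increases $J_1$.

(b) Admissibility follows from $\sup\|\nabla g_\sigma\|<1$. If $i\in\sigma$, then $a_i\le\lambda(1-\beta_\sigma)$, so (5) gives $\partial_T(F+g_\sigma)>2\delta$ near $D_i$. Thus $K_i$ contains no Pareto critical point of $J(\cdot\,;y^\sigma)$. If $i\notin\sigma$, then $\partial_T(F+g_\sigma)<-\lambda+4\delta<0$ at a point of $\Gamma_i$ with $\beta_\sigma=1$, and ($*$) applies.

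(c) Suppose that an admissible $J$ violates the claim. For each $\sigma\in\mathcal F$ choose $i\in\tau\setminus\sigma$. Then $a_i=\lambda$ on $I_\sigma$. By ($*$), the $(1+\delta')$-Lipschitz function $J_1-F$ increases at rate at least $\lambda$ along the part of $\Gamma_i$ over $I_\sigma$. Moving the endpoints of these pieces radially to $\Gamma$ and summing over $\sigma$ yields
$$\lambda\ell\le(1+\delta')\big(\operatorname{ch}(\ell)+2|\mathcal F|md\big).$$
For small $d$ and $\delta'$, this contradicts (4). ∎

**Remark 4.3.** Let $\mathcal F$ consist of all proper subsets. Then any $m-1$ components are spurious together, but the union of all $m$ is genuine. Let $O$ be a union of disjoint neighborhoods of the $K_i$, and take $\epsilon_1$ slightly below $1$. By Theorem 2.3 there is a trap in $O$. By (b), every trap needs a point $z_j$ in each of the $m$ neighborhoods. So the number of cells in Theorem 2.3 cannot be bounded, even for $n=2$. ∎

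## 5 Conclusion and outlook

In this article we studied which parts of the enclosure $P_2^r$ must contain a solution of the true problem. For one inexact objective and the parameter cost, traps characterize the regions that robustly contain locally Pareto optimal points, and a flooding algorithm recognizes them up to a tolerance in polynomial time. For the same class of problems, the question for Pareto critical points is NP-hard in dimension three and undecidable from dimension six on. For general objectives, these dimensions drop to two and five.

Several questions remain open:

- We have not determined whether (S) and (G) can be distinguished algorithmically for $2\le n\le4$.
- Section 2 requires the second objective to be the exact parameter cost. We do not know the complexity of verifying locally Pareto optimal points for two general objectives.
- The mesh size in Algorithm 1 was chosen to keep the proof short, and the algorithm has not been tested numerically.
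- The snapshots in Theorem 4.2 are chosen by hand. It would be interesting to know which patterns occur for bases produced by the greedy algorithm of [3].

## Appendix A: Proof of Lemma 2.6

We first fill the wells of $\phi$ with a small slope, an idea used for terrains in [16]. We then apply the Hopf–Cole smoothing, which is also known as local entropy [5].

For $s\ge0$ and $\Theta>0$, give a path the weight $\operatorname{wt}(\gamma)=s\operatorname{length}(\gamma)+\Theta\operatorname{rise}(\gamma)$. For $x\in U'$ put
$$\phi_s(x):=\inf_\gamma\ \max_t\Big(\phi(\gamma(t))+\operatorname{wt}(\gamma|_{[0,t]})\Big),$$
where $\gamma$ runs through the exit paths from $x$. Then $\phi_s\ge\phi$, with equality outside $O$. By concatenation, every path $\gamma$ from $x$ to $y$ satisfies
$$\phi_s(x)\le\max\{\max\nolimits_\gamma\phi,\ \phi_s(y)\}+\operatorname{wt}(\gamma).\tag{6}$$
Applying this to segments shows that $\phi_s$ is Lipschitz. As $s\downarrow0$, the functions $\phi_s$ decrease to $\phi_0$, and the convergence is uniform by Dini's theorem.

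*Proof of (a).* Suppose that $a:=\max(\phi_0-\phi)>0$. Let $X$ be the set of maximizers of smallest norm. It is a compact subset of $O$.

Let $r>0$ be small, and let $x\in X$ and $y\notin X$ satisfy $\|y-x\|\le r$ and $\|y\|\le\|x\|$. There is a path of rise zero and length $O(r)$ from $x$ to $y$. On it, $\phi<\phi(x)+a=\phi_0(x)$. Hence (6) gives $\phi_0(y)\ge\phi_0(x)$. By the definition of $X$, the point $y$ is not a maximizer, so
$$\phi(y)>\phi_0(y)-a\ge\phi(x).$$
Let $V$ be the open $r$-neighborhood of $X$, and let $z$ minimize $\phi$ on $X$. All points of $X$ have the same norm, so $\phi>\phi(z)$ on $E(z,V)$. This contradicts the assumption that $\phi$ leaks.

Thus $\phi_0=\phi$ for every $\Theta$. From each $x\in O$ there is therefore an exit path on which $\phi\le\phi(x)+D$ and whose rise is at most $(\max\phi-\min\phi+D)/\Theta$. For large $\Theta$, this is at most $D$. ∎

*Proof of (b).* Let $D=c_0\eta^4N^{-5}$, $\Theta=3N$ and $\tau=\sqrt{5ND}$. For small $c_0$ we have
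$$6N\tau<\min\{\eta,\operatorname{dist}(U,\partial U')\},\qquad6N^2\tau+2\sqrt\tau\le\eta/2 .$$
By assumption, $\phi_0\le\phi+(1+\Theta)D\le\phi+4ND$. So we can fix $s>0$ with $\phi\le\phi_s\le\phi+\tau^2$.

For $x\in U$, let $y$ be any minimizer of
$$\Phi_x(y):=\phi_s(y)+\frac{\|x-y\|^2}{2\tau}$$
on $U'$, and put $p=(x-y)/\tau$. Then
$$\phi_s(y')-\phi_s(y)\ge\langle p,y'-y\rangle-\frac{\|y'-y\|^2}{2\tau}\qquad\text{for all }y'\in U'.\tag{7}$$
We establish two properties of $p$.

First, $\phi$ is $2N$-Lipschitz, so the choice $y'=x$ gives $\|p\|^2/2\le2N\|p\|+\tau$. Hence $\|x-y\|\le5N\tau$. For a unit vector $e$, the choice $y'=y+\tau^{3/2}e$ gives
$$\langle p,e\rangle\le\frac{\phi(y')-\phi(y)}{\tau^{3/2}}+\frac32\sqrt\tau\le\langle\nabla f(x),e\rangle+\epsilon_1+6N^2\tau+2\sqrt\tau .$$
Therefore
$$\|p-\nabla f(x)\|\le\epsilon_1+\eta/2,\qquad\text{and in particular }\|p\|\le\Theta.\tag{8}$$

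Second, we claim that
$$x\in O_\eta\ \text{ and }\ p=a\,x/\|x\|\quad\Longrightarrow\quad a\ge s.\tag{9}$$
In this case $y$ lies in $O$ and on the ray through $x$. For small $r>0$, cut nearly optimal exit paths from $y$ where they first reach distance $r$ from $y$. By compactness we obtain $y'$ with $\|y'-y\|=r$ and
$$\phi_s(y')+sr+\Theta(\|y'\|-\|y\|)_+\le\phi_s(y).$$
Insert (7), divide by $r$, and let $r\to0$ along a subsequence. This gives $a\,v+s+\Theta v_+\le0$, where $v\in[-1,1]$ is the radial component of the limiting direction. Since $a\ge-\Theta$, we must have $v<0$, and then $a\ge s$. This proves (9).

For $\beta>0$, define the smooth function
$$G_\beta(x):=-\frac1\beta\log\int_{U'}e^{-\beta\Phi_x(y)}\,dy .$$
Regard $p=(x-y)/\tau$ as a random vector, where $y$ has density proportional to $e^{-\beta\Phi_x}$. Differentiation gives
$$\nabla G_\beta(x)=\mathbb E\,p,\qquad\nabla^2G_\beta(x)=\tau^{-1}I-\beta\operatorname{Cov}(p).$$
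If $\beta_j\to\infty$ and $x_j\to x$ in $U$, then every weak limit point of the distributions of $y$ is supported on the minimizers of $\Phi_x$. By (8) and compactness, $J=(G_\beta,\frac12\|u\|^2)$ is thus $(\epsilon_1+\eta,0)$-admissible for all large $\beta$.

Suppose that for a sequence $\beta_j\to\infty$ this map has locally Pareto optimal points $x_j\in O_\eta$. We may assume $x_j\to x\in O_\eta$. Then $\nabla G_{\beta_j}(x_j)=-\lambda_jx_j$ with bounded $\lambda_j\ge0$, and $x_j$ is a local minimizer of $G_{\beta_j}$ on the sphere $\|u\|=\|x_j\|$. Hence $\nabla^2G_{\beta_j}(x_j)+\lambda_jI$ has nonnegative trace on $x_j^\perp$. The component $p^\perp$ of $p$ in $x_j^\perp$ has mean zero, so
$$\beta_j\,\mathbb E\|p^\perp\|^2\le(n-1)(\tau^{-1}+\lambda_j).$$
Under a weak limit distribution, $p$ is therefore almost surely parallel to $x$, and (9) gives $\langle\mathbb E\,p,x\rangle\ge s\|x\|>0$. On the other hand,
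$$\langle\mathbb E\,p,x\rangle=\lim_j\,\langle\nabla G_{\beta_j}(x_j),x_j\rangle\le0 .$$
This contradiction shows that for large $\beta$, the map $J$ has no locally Pareto optimal point in $O_\eta$. ∎
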